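# Preferential Reasoning with Separation and Renaming Either Counts or Is $\Pi_2^P$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeptical inference in signed systems, like circumscription, is complete for the second level of the polynomial hierarchy, whereas its cardinality-based variant needs only logarithmically many SAT calls. We show that this alternative is forced by postulates. Consider any consistency-preserving preferential consequence relation on finite-valued signed formulas that treats disjoint vocabularies independently and is invariant under renaming atoms within finitely many ranks. If it satisfies rational monotony, it minimises a weighted count of truth values. Otherwise, its inference problem is $\Pi_2^P$-hard.

We also classify, up to ties, the three-valued relations of this kind that have one rank, treat an atom and its negation alike, and are classical on consistent theories. Each is governed by an exchange rate $\lambda\in[1,\infty]$ between contradictions. Rate $\infty$ yields skeptical signed consequence, rate $1$ yields counting, and every rate above $1$ is $\Pi_2^P$-hard.

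## 1 Introduction

A common way of reasoning from inconsistent information is to keep only the least inconsistent readings of it. The *signed systems* of Besnard and Schaub [1] compare readings by set inclusion. Besnard, Schaub, Tompits, and Woltran [2] expressed the resulting consequence relations by quantified Boolean formulas (QBFs) and placed them at the second level of the polynomial hierarchy. Their wider aim was a common basis for comparing the many competing approaches.

Encodings compare definitions that have already been proposed. They leave open which other definitions are possible, and whether a better choice would avoid the second level. Experience suggests that inclusion leads to $\Pi_2^P$ and cardinality to $\Theta_2^P$ (cf. [4,6]), but this pattern has been established one formalism at a time.

We address both questions for all preferential relations satisfying three further postulates: consistency preservation, invariance under renaming within finitely many ranks, and separation of disjoint vocabularies. We call these relations *regular*. They need not be computable, nor be given by an order on valuations. There are three main results.

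First, a regular relation either minimises a weighted count or is $\Pi_2^P$-hard, and the dividing line is the rule of rational monotony (Theorem 7). Thus a single counterexample to that rule proves hardness.

Second, unless the polynomial hierarchy collapses, the counting relations are the only regular ones that can be decided by polynomial-size circuits with SAT gates. They are also the only ones that can be compiled into quantifier-free theories of polynomial size (Corollary 1).

Third, under two more postulates satisfied by skeptical signed consequence, the three-valued regular relations with one rank form, up to ties, a one-parameter family (Theorems 3 and 4). Skeptical signed consequence is its weakest member. Every member except the strongest is $\Pi_2^P$-hard already on ordinary propositional theories (Theorem 6).

Section 2 introduces the postulates and their semantics. Section 3 contains the classification. Section 4 builds reductions from the postulates, and Section 5 derives the complexity results and compares them with earlier work. Section 6 examines the assumptions.

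## 2 Foundations

### 2.1 Preliminary Notation

Fix a finite set $V$ of at least two *truth values* and an alphabet $\Sigma=\{p_{i,j}\mid 1\le i\le k,\ j\in\mathbb N\}$. The *rank* of $p_{i,j}$ is $\varrho(p_{i,j})=i$. Ranks allow for priorities, or for the distinction between minimised, fixed, and varying atoms.

*Formulas* are Boolean combinations of signed atoms $p{:}a$, read as "$p$ has value $a$". For finite $P\subseteq\Sigma$, a *valuation* over $P$ is an element of $V^P$. We write $[\alpha]\subseteq V^P$ for the set of models of a formula $\alpha$ over $P$, and $\models$ for entailment. Every subset of $V^P$ is defined by a formula. The *count vector* $\#v$ records, for each rank and each value, how many atoms of that rank have that value under $v$.

In tuples $(v,v')$, products $X\times X'$, and powers $X^n$, the components are placed on pairwise disjoint, rank-preserving copies of their atoms.

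Recall that $\Delta_2^P=\mathrm P^{\mathrm{NP}}$. The class $\Theta_2^P$ allows only logarithmically many oracle calls or, equivalently, one round of parallel calls. The suffix "/poly" allows polynomial advice. Hardness refers to polynomial-time many-one reductions.

### 2.2 Postulates

A relation $\Vdash$ between formulas is *preferential* [11] iff it satisfies the following rules.

- **(Ref)** $\alpha\Vdash\alpha$.
- **(LLE)** If $\alpha$ and $\alpha'$ are equivalent and $\alpha\Vdash\beta$, then $\alpha'\Vdash\beta$.
- **(RW)** If $\alpha\Vdash\beta$ and $\beta\models\gamma$, then $\alpha\Vdash\gamma$.
- **(And)** If $\alpha\Vdash\beta$ and $\alpha\Vdash\gamma$, then $\alpha\Vdash\beta\wedge\gamma$.
- **(Or)** If $\alpha\Vdash\gamma$ and $\beta\Vdash\gamma$, then $\alpha\vee\beta\Vdash\gamma$.
- **(CM)** If $\alpha\Vdash\beta$ and $\alpha\Vdash\gamma$, then $\alpha\wedge\beta\Vdash\gamma$.

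**Definition 1.** A preferential relation is *regular* iff it also satisfies the following.

- **(Con)** If $\alpha\Vdash\bot$, then $\alpha$ is unsatisfiable.
- **(Ren)** $\Vdash$ is invariant under rank-preserving permutations of $\Sigma$.
- **(Sep)** If $\alpha,\beta$ share no atom with $\alpha',\beta'$, then $\alpha\wedge\alpha'\Vdash\beta\vee\beta'$ iff $\alpha\Vdash\beta$ or $\alpha'\Vdash\beta'$.

Postulate (Sep) is a property of classical entailment. It says that information about unrelated subjects can be processed separately, in the spirit of Parikh's splitting [14]. Its semantic form, (F5) below, is the product law studied by Gabbay and Schlechta [8].

*Rational monotony* is the following rule, which we do not assume.

- **(RM)** If $\alpha\Vdash\beta$ and $\alpha\nVdash\neg\gamma$, then $\alpha\wedge\gamma\Vdash\beta$.

The *inference problem* of a fixed relation asks, given $\alpha$ and $\beta$, whether $\alpha\Vdash\beta$.

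### 2.3 Selection Functions

We use the standard passage from consequence relations to choice functions (cf. [12]).

**Lemma 1.** *A relation $\Vdash$ is regular iff there is a function $f$, assigning a subset $f(X)\subseteq X$ to each $X\subseteq V^P$ for each finite $P$, such that*

$$\alpha\Vdash\beta\quad\text{iff}\quad f([\alpha])\subseteq[\beta]$$

*for all $\alpha,\beta$ over $P$, and:*

- **(F1)** *$f(X)\ne\emptyset$ if $X\neq\emptyset$;*
- **(F2)** *$f(Y)\cap X\subseteq f(X)$ if $X\subseteq Y$;*
- **(F3)** *$f(X)=f(Y)$ if $f(Y)\subseteq X\subseteq Y$;*
- **(F4)** *$f$ commutes with rank-preserving renamings;*
- **(F5)** *$f(X\times X')=f(X)\times f(X')$.*

*Proof.* Let $\Vdash$ be regular. By (LLE) and (RW), we may identify formulas over $P$ with their model sets. Let $f(X)$ be the intersection of all $B\subseteq V^P$ with $X\Vdash B$. Then (Ref), (And), and (RW) give $f(X)\subseteq X$ and the displayed equivalence. Conditions (F1) and (F4) restate (Con) and (Ren).

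For $X\subseteq Y$, (Or) gives $f(Y)\subseteq f(X)\cup(Y\setminus X)$, which is (F2). Under the hypothesis of (F3), (CM) gives $f(X)\subseteq f(Y)$, and (F2) gives the reverse inclusion. For (F5), apply (Sep) with $\beta$ and $\beta'$ each excluding a single valuation.

Conversely, (F1) and (F5) make the displayed condition independent of $P$. Rules (Or), (CM), (Con), (Ren), and (Sep) follow from (F2), (F3), (F1), (F4), and (F5), respectively. The other rules are immediate. ∎

Elements of $f(X)$ are *selected* in $X$. A set $T$ *defeats* $v$ iff $v\notin f(T\cup\{v\})$. We write $u\prec v$ if $\{u\}$ defeats $v$, and $v\trianglelefteq u$ otherwise. By (F1), $\trianglelefteq$ is reflexive and total on each $V^P$. By (F2),

$$f(X)\subseteq\{v\in X\mid v\trianglelefteq u\text{ for all }u\in X\}.$$

The relation is *pairwise* iff equality always holds.

**Lemma 2.** *Every regular relation has the following properties.*

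1. *If $v\trianglelefteq u$ and $v'\trianglelefteq u'$, then $(v,v')\trianglelefteq(u,u')$.*
2. *$v\trianglelefteq u$ iff $(v,w)\trianglelefteq(u,w)$.*
3. *If $u,v\in V^P$ and $\#u=\#v$, then $v\trianglelefteq u$.*
4. *If $T$ defeats $v$ and $T'$ defeats every member of $T$, then $T'$ defeats $v$. In particular, $\prec$ is transitive.*

*Proof.* Items 1 and 2 follow from (F5) and (F2). For Item 3, let $O$ be the orbit of $v$ under rank-preserving permutations of $P$. The set $f(O)$ is nonempty and invariant, so it equals $O$. Now apply (F2).

For Item 4, put $Y=T\cup T'\cup\{v\}$. By (F2), neither $v$ nor any member of $T$ is selected in $Y$. Hence (F3) gives $f(T'\cup\{v\})=f(Y)$. ∎

For examples, take renaming-invariant strict partial orders $\prec$ on the sets $V^P$ such that

$$u\prec v\ \Rightarrow\ (u,w)\prec(v,w),\qquad (u,u')\prec(v,v')\ \Rightarrow\ u\prec v\text{ or }u'\prec v'. \tag{1}$$

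Selecting the minimal elements then defines a pairwise regular relation. This covers circumscription with fixed and varying atoms and finitely many priority levels.

Not all regular relations are pairwise. For $V=\{0,\frac12,1\}$, selecting the vertices of the convex hull satisfies (F1)–(F5). Here $\frac12$ is defeated by $\{0,1\}$, but by neither element alone.

### 2.4 Counting Relations

**Definition 2.** A *counting relation* is given by weights $c(i,a)$, for ranks $i$ and values $a$, in a totally ordered abelian group. It selects the valuations minimising $c(v)=\sum_{p\in P}c(\varrho(p),v(p))$.

Counting relations are regular. The next result is an additive representation of a kind familiar from social choice [18]. For cardinality minimisation, see also Haret [9, Lemma 1].

**Theorem 1.** *For a regular relation, the following are equivalent: (a) it satisfies (RM); (b) it is pairwise and $\trianglelefteq$ is transitive; (c) it is a counting relation.*

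*Proof.* Clearly, (c) implies (a).

Assume (a). If $u\in f(X)$ and $v\in X$, then (RM) gives $f(\{u,v\})\subseteq f(X)$. So $v\trianglelefteq u$ implies $v\in f(X)$, and the relation is pairwise. If $v\trianglelefteq w\trianglelefteq u$, the same observation shows that the nonempty set $f(\{u,v,w\})$ contains $v$. Hence $v\trianglelefteq u$, and (b) holds.

Assume (b). We claim that whether $v\trianglelefteq u$ depends only on $\#u-\#v$. Indeed, if $v\trianglelefteq u$ and $\#u-\#v=\#u'-\#v'$, then Lemma 2 gives

$$(u,v')\trianglelefteq(v,u')\trianglelefteq(u,u'),$$

and therefore $v'\trianglelefteq u'$.

The differences $\#u-\#v$ form the group $L$ of integer vectors whose entries sum to zero in each rank. Let $K=\{\#u-\#v\mid v\trianglelefteq u\}$. Then $K\cup-K=L$, and $K+K\subseteq K$ by Lemma 2(1). So $L/(K\cap-K)$ is totally ordered, with the image of $K$ as its nonnegative cone.

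Fix $a_0\in V$, and let $c(i,a)$ be the class of the difference of the unit vectors at $(i,a)$ and $(i,a_0)$. Then $v\trianglelefteq u$ iff $c(v)\le c(u)$. As the relation is pairwise, (c) follows. ∎

## 3 Signed Systems

### 3.1 Basic Approach

In this section there is one rank, and $V=\{0,1,\mathsf b\}$, where $\mathsf b$ means "both true and false". An atom is *abnormal* in $v$ if its value is $\mathsf b$, and *classical* otherwise. The set of abnormal atoms is $\mathit{Ab}(v)$.

*Ordinary* formulas are built from unsigned atoms by $\neg,\wedge,\vee$. Finite sets $W$ of them are identified with their conjunctions. The formula $\varphi^\pm$ arises from the negation normal form of $\varphi$ by replacing the literals $p$ and $\neg p$ by $p^+$ and $p^-$. We read $p^+$ as $p{:}1\vee p{:}\mathsf b$, and $p^-$ as $p{:}0\vee p{:}\mathsf b$. A valuation *satisfies* $\varphi$ iff it is a model of $\varphi^\pm$.

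For a valuation $v$, let $\chi_v$ be the conjunction of the literals it satisfies. The models of $\chi_v$ form the set ${\uparrow}v$ of valuations obtained from $v$ by changing any number of values to $\mathsf b$.

**Definition 3.** A regular relation is *restoring* iff it satisfies the following.

- **(Pol)** It is invariant under exchanging the values $0$ and $1$ of any one atom.
- **(Rec)** If $W$ is classically consistent, then $W^\pm\Vdash\varphi^\pm$ iff $W$ classically entails $\varphi$.

Two restoring relations are $\Vdash_\subset$ and $\Vdash_\#$. They select the valuations whose abnormal sets are minimal by inclusion and by cardinality, respectively. The first is Priest's minimally inconsistent LP [15]; for the second, cf. [10].

On ordinary formulas, $\Vdash_\subset$ is the skeptical signed consequence $\vdash_s^\pm$ of [1,2]. To recall why, treat $p^+$ and $p^-$ as independent Boolean variables. By [2, Theorem 5], the extensions of the signed default theory correspond to the maximal sets $C$ for which

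$$W^\pm\cup\{p^+\equiv\neg p^-\mid p\in C\}$$

is consistent. Since $W^\pm$ is monotone, maximality forces both $p^+$ and $p^-$ to be true for $p\notin C$. On signed atoms, the models of the extensions are thus exactly the three-valued models of $W$ with inclusion-minimal abnormal sets.

### 3.2 Formal Properties

**Theorem 2.** *Every restoring relation satisfies ${\Vdash_\subset}\subseteq{\Vdash}\subseteq{\Vdash_\#}$. That is, $\mathit{Ab}(u)\subsetneq\mathit{Ab}(v)$ implies $u\prec v$, and every member of $X$ with the fewest abnormal atoms is selected in $X$.*

*Proof.* Since $p\vee\neg p$ does not entail $p$, (Rec) gives $0\in f(V)$. The models of $\{\neg p,\ p\vee q\}$ lie in $\{0,\mathsf b\}\times V$. They include $(\mathsf b,0)$, which by (Rec) is not selected. So (F5) and (F2) give $f(\{0,\mathsf b\})=\{0\}$. By (Pol) and (F5), $f({\uparrow}u)=\{u\}$ for every $u$.

Let $\mathit{Ab}(u)\subsetneq\mathit{Ab}(v)$. By Lemma 2(2), we may delete the atoms in $\mathit{Ab}(u)$. Then $\chi_u\vee\chi_v$ is classically consistent and entails $\chi_u$, so $f({\uparrow}u\cup{\uparrow}v)\subseteq{\uparrow}u$. By (F2), this selection is $\{u\}$. Now (F3) gives $u\prec v$.

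Finally, let $m$ be the least number of abnormal atoms in a member of $X$. Let $Z\supseteq X$ consist of all valuations with at least $m$ abnormal atoms. By the first part, members of $f(Z)$ have exactly $m$. Renamings and exchanges of $0$ and $1$ act transitively on these valuations, so all of them belong to $f(Z)$. Apply (F2). ∎

Together with (F3), this yields

$$f({\uparrow}u\cup{\uparrow}v)=f(\{u,v\}). \tag{2}$$

### 3.3 Exchange Rates

The *profile* of a pair $(u,v)$ is the triple $(s,r,t)$, where

- $s=|\mathit{Ab}(u)\setminus\mathit{Ab}(v)|$,
- $r=|\mathit{Ab}(v)\setminus\mathit{Ab}(u)|$, and
- $t$ is the number of atoms with different classical values in $u$ and $v$.

Thus passing from $v$ to $u$ spoils $s$ atoms, repairs $r$, and toggles $t$. If $s>0$, the *slope* of the profile is $(r/s,-t/s)$. Slopes are ordered lexicographically.

**Definition 4.** Let $\Gamma$ be an upward closed subset of $\Lambda=\{(\rho,\tau)\in\mathbb Q^2\mid\rho>1,\ \tau\le0\}$. Define $u\prec_\Gamma v$ iff the profile of $(u,v)$ has $s=0<r$, or has $s>0$ and slope in $\Gamma$.

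**Theorem 3.**

1. *For every restoring relation, ${\prec}={\prec_\Gamma}$ for some upward closed $\Gamma\subseteq\Lambda$.*
2. *For every such $\Gamma$, selecting the $\prec_\Gamma$-minimal elements defines a restoring relation. Distinct sets $\Gamma$ give relations that differ on ordinary formulas.*

*Hence the pairwise restoring relations form a chain with continuum many members.*

*Proof.* (1) By (F4), (Pol), and Lemma 2(2), whether $u\prec v$ depends only on the profile. Let $D\subseteq\mathbb N^3$ be the set of profiles for which it holds. By Lemma 2(2,4), $D$ is closed under addition. By Lemma 2(1), so is its complement. Membership in $D$ is therefore invariant under multiplication by positive integers.

By Theorem 2, $D$ contains every profile with $s=0<r$ and none with $r\le s$. It remains to show that the set $\Gamma\subseteq\Lambda$ of slopes of members of $D$ is upward closed.

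Let $(s,r,t)\in D$, and consider a profile $(s,r',t')$ of larger slope, both scaled to the same $s>0$. Since $(0,0,j)\notin D$ for all $j$, lowering the third entry preserves membership in $D$. This settles the case $r'=r$. If $r'>r$, first add $(0,r'-r,t')\in D$ and then lower the third entry.

(2) Let $D$ be the set of profiles in Definition 4. For two profiles with $s>0$, the slope of their sum lies between their slopes. Adding $(0,r,t)$ with $r>0$ raises a slope, while adding $(0,0,t)$ does not. Thus $D$ and its complement are closed under addition, and condition (1) of Section 2.3 holds.

For transitivity, let $u\prec_\Gamma v\prec_\Gamma w$, and let $(s,r,t)\in D$ be the sum of the two profiles. Let $j$ count the atoms that change between classical and abnormal in both steps. The profile of $(u,w)$ is then $(s-j,r-j,t')$, with $t'\le t$ if $j=0$. If $j>0$, then $r>s$ implies that either $s-j=0<r-j$ or $(r-j)/(s-j)>r/s$. In each case the profile is in $D$.

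So $\prec_\Gamma$ is a strict partial order and defines a regular relation, which clearly satisfies (Pol). A classical valuation is never defeated and defeats every nonclassical one. This gives (Rec).

Finally, each point of $\Lambda$ is the slope of some pair $(u,v)$, and then $v\notin{\uparrow}u$. By equation (2), $\chi_u$ follows from $\chi_u\vee\chi_v$ iff that point is in $\Gamma$. ∎

The *rate* of a restoring relation is $\lambda=\inf\{\rho\mid(\rho,\tau)\in\Gamma\}\in[1,\infty]$. Write $\Vdash_{>\lambda}$ and $\Vdash_{\ge\lambda}$ for the relations given by the points of $\Lambda$ with $\rho>\lambda$ and with $\rho\ge\lambda$. Both equal $\Vdash_\#$ for $\lambda=1$, and both equal $\Vdash_\subset$ for $\lambda=\infty$. For finite $\lambda$, the first uses the order $r>\lambda s$, which is the familiar dominance order for weights known only to lie in $[1,\lambda]$.

For illustration, consider

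$$W=\{p\}\cup\{q_i,\ \neg p\vee\neg q_i\mid1\le i\le j\}.$$

Either $p$ or all the $q_i$ must be abnormal. The relation $\Vdash_{>\lambda}$ blames $p$, and so derives $\neg p$, exactly when $j>\lambda$.

### 3.4 Arbitrary Restoring Relations

Several valuations may defeat another one jointly. We now show that, for restoring relations, this can affect only ties.

**Theorem 4.** *Every restoring relation of rate $\lambda$ satisfies*

$${\Vdash_{>\lambda}}\subseteq{\Vdash}\subseteq{\Vdash_{\ge\lambda}}.$$

*In particular, there is exactly one restoring relation of rate $\lambda$ if $\lambda$ is $1$, $\infty$, or irrational.*

*Proof.* The first inclusion follows from Theorem 3(1) and (F2). For $\lambda=1$, the second is Theorem 2.

Let $\lambda>1$, and suppose that $\Vdash_{\ge\lambda}$ selects $v$ in $X$ although $v\notin f(X)$. Since $X$ is finite, there is a real $\mu$ with $0\le\mu<\lambda$ such that the profile of $(u,v)$ satisfies $r\le\mu s$ for all $u\in X$. Let $d\ge1$ be the number of atoms of $v$. We derive the contradiction $\lambda\le\mu$.

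*Step 1: filling a set.* Let $w$ be a valuation, $A$ a set of its abnormal atoms, and $B$ a set of its classical atoms, with $|B|\ge d$ and $|A|\ge\mu|B|+d$. We claim that $w$ is defeated by a set of valuations that agree with $w$ outside $A\cup B$ and have fewer than $d$ classical atoms in $B$.

Let $Z$ consist of the valuations $w'$ that agree with $w$ outside $A\cup B$ and satisfy

$$|A\setminus\mathit{Ab}(w')|\le\mu\,|B\cap\mathit{Ab}(w')|.$$

Then $w\in Z$. Each $w'\in Z$ has at least $d$ abnormal atoms in $A$. Suppose it also has at least $d$ classical atoms in $B$. Up to renaming and exchanges of $0$ and $1$, it then contains a copy of $v$ with the abnormal atoms in $A$ and the classical atoms in $B$. Replacing this copy by the corresponding copy of any $u\in X$ stays within $Z$. By (F4), (Pol), (F5), and (F2), $w'\notin f(Z)$.

In particular, $w\notin f(Z)$. By (F3), $f(Z)$ defeats $w$, which proves the claim.

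*Step 2: the rate is finite.* Choose integers $M\ge\mu d+d$ and $N\ge\mu(M+d)+d$. Let $w$ be the valuation with the following disjoint parts:

- $d$ blocks $(A_i,h_i)$, where $A_i$ has $N$ atoms of value $\mathsf b$ and the atom $h_i$ has value $0$;
- a set $C_1$ of $M$ atoms of value $\mathsf b$;
- a set $C_2$ of $M+d$ atoms of value $0$.

Let $K$ be the set of valuations over $C_1\cup C_2$ with exactly $M$ abnormal atoms. Let $T$ consist of the valuations in which one block is $(0^N,\mathsf b)$, the other blocks are as in $w$, and the remainder lies in $K$.

Apply Step 1 with $A=C_1$ and $B=\{h_1,\dots,h_d\}$. It shows that $w$ is defeated by a set of valuations $w'$, each having some $h_i$ abnormal. For each $w'$, choose such an $i$ and apply Step 1 with $A=A_i$ and $B=C_2$. In each resulting valuation, $h_i$, all $A_j$ with $j\ne i$, and more than $M$ atoms of $C_2$ are abnormal. Its abnormal set properly contains that of a member of $T$. By Theorem 2 and Lemma 2(4), $T$ defeats $w$. But

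$$T\cup\{w\}\subseteq\{(\mathsf b^N,0),(0^N,\mathsf b)\}^d\times K,$$

and $f(K)=K$ by Theorem 2. By (F5) and (F2), it follows that $(0^N,\mathsf b)\prec(\mathsf b^N,0)$. Hence $(N,0)\in\Gamma$.

*Step 3: the rate is at most $\mu$.* For $n\ge d$, take disjoint sets with $|B|=n$, $|A|=\lceil\mu n\rceil+d$, and $|A'|=dN$. Let $w$ be $\mathsf b$ on $A\cup A'$ and $0$ on $B$. Let $u$ be $0$ on $A\cup A'$ and $\mathsf b$ on $B$.

Apply Step 1 to $w$, $A$, and $B$. For each resulting $w'$, the profile of $(u,w')$ has $s<d$ and $r\ge dN>Ns$. So $u\prec w'$ by Step 2 and Theorem 3(1). Lemma 2(4) now gives $u\prec w$, whence

$$\lambda\le\frac{\lceil\mu n\rceil+d+dN}{n}.$$

Letting $n$ grow gives $\lambda\le\mu$. ∎

## 4 Reductions

We return to arbitrary truth values and ranks, and show how any failure of (RM) allows QBFs to be encoded as inference problems.

### 4.1 Switches

We need a valuation $v$ that is ordinarily defeated, and a two-position switch whose movement prevents the defeat. One fixed switch must work however many copies are present. For valuations $e_0,e_1$ and $x\in\{0,1\}^n$, write $e_x=(e_{x_1},\dots,e_{x_n})$.

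**Lemma 3.** *Let $\Vdash$ be regular and violate (RM). There are a set $Y$ of valuations, an element $v\in Y\setminus f(Y)$, and distinct valuations $e_0,e_1$ over a common set of atoms, such that for all $n\ge1$ and $x\in\{0,1\}^n$, the valuation $(v,e_x)$ is selected in*

$$T_x=\{(v,e_x)\}\cup\big(Y\times\{e_{x'}\mid x'\ne x\}\big).$$

*Proof.* First take any $Y$ and $v\in Y\setminus f(Y)$. Let $Z_n$ be the set of tuples in $Y^{n+1}$ with at least one entry equal to $v$. We claim that some $u\in f(Y)$ satisfies

$$(v,u,\dots,u)\in f(Z_n)\quad\text{for all }n. \tag{3}$$

Given $n$, put $N=n|Y|$ and choose $z\in f(Z_N)$. By (F4), we may assume that its first entry is $v$. Since $\{v\}\times Y^N\subseteq Z_N$, its other entries lie in $f(Y)$ by (F2) and (F5). Some $u$ occurs among them at least $n$ times.

After a permutation, $z=(v,u^n,z')$, which lies in $Z_n\times\{z'\}\subseteq Z_N$. So $(v,u^n)\in f(Z_n)$. The same restriction argument shows that an element $u$ which works for $n$ works for all smaller numbers. As $Y$ is finite, one $u$ works for all $n$. This proves (3).

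Next we choose $Y$ and $v$ so that, for this $u$, there is a $w$ with

$$v\trianglelefteq w\trianglelefteq u. \tag{4}$$

By Theorem 1, there are two cases.

- The relation is not pairwise. Choose $v\in Y\setminus f(Y)$ with $v\trianglelefteq y$ for all $y\in Y$, and put $w=v$.
- The relation $\trianglelefteq$ is not transitive. Choose $u,v,w$ satisfying (4) and $u\prec v$, and put $Y=\{u,v\}$. Since $f(Y)=\{u\}$, statement (3) holds for this $u$.

Now define

$$g=(u,v,w),\qquad g'=(v,w,u),\qquad e_0=(g,g'),\qquad e_1=(g',g).$$

These satisfy $e_0\ne e_1$ because $u\ne v$. Exchanging the two halves of a switch exchanges $e_0$ and $e_1$. By (F4), it therefore suffices to treat $x=(0,\dots,0)$.

Group the $Y$-component with the first entry of every switch. In each member of $T_x$, one of these entries is $v$. After regrouping,

$$T_x\subseteq Z_n\times\{v,w\}^n\times\{w,u\}^n\times\{g',g\}^n.$$

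The valuation $(v,e_x)$ becomes $\big((v,u^n),v^n,w^n,(g')^n\big)$. It is selected in each factor, by (3), (4), and Lemma 2(3). Conditions (F5) and (F2) complete the proof. ∎

### 4.2 Main Construction

Switches will carry the universal variables. For the existential variables we adapt the saturation technique of Eiter and Gottlob [7].

**Theorem 5.** *Let $\Vdash$ be regular and violate (RM). There is a fixed formula $\beta$ with the following property. From a CNF $\varphi(x_1,\dots,x_n,y_1,\dots,y_m)$ one can compute in polynomial time a formula $\alpha$, and from $\varphi$ and $x\in\{0,1\}^n$ a valuation $w_x$, such that*

1. *$w_x\in f([\alpha])$ iff no $y$ satisfies $\varphi(x,y)$; and*
2. *$\alpha\Vdash\beta$ iff $\forall x\exists y\,\varphi$ is true.*

*If $\varphi$ is in 3-CNF, then $\alpha$ is in CNF with clause length bounded independently of $\varphi$.*

*Proof.* Fix $Y,v,e_0,e_1$ as in Lemma 3. These are finite objects that do not depend on $\varphi$. Let $J=\{0\}\cup(\{1,\dots,m\}\times\{0,1\})$. For each $j\in J$, take a *register* $R_j$, which is a copy of the atoms of $Y$, together with a row of $n$ switches.

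Let $w_x$ set every register to $v$ and every row to $e_x$. Let $G_{x,y}$ be the set of valuations in which

- every row is $e_x$;
- the *active* registers $R_0,R_{(1,y_1)},\dots,R_{(m,y_m)}$ take arbitrary values in $f(Y)$; and
- the remaining registers are $v$.

Put

$$X=\{w_x\mid x\in\{0,1\}^n\}\ \cup\bigcup_{(x,y)\models\varphi}G_{x,y}.$$

The set $X$ is defined by the conjunction $\alpha$ of the following conditions.

- Each register lies in $f(Y)\cup\{v\}$.
- Each switch lies in $\{e_0,e_1\}$ and agrees with the corresponding switch in row $0$.
- For each $i$: if $R_0=v$, then both $R_{(i,0)}$ and $R_{(i,1)}$ are $v$; otherwise exactly one is.
- For each clause of $\varphi$: $R_0=v$ or the clause holds. Here $x_i$ is read from row $0$, and $y_i$ is read as $R_{(i,1)}\ne v$.

This formula is computable in polynomial time. For 3-CNF, each condition involves boundedly many atoms and can be written as a CNF of bounded size.

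Suppose no $y$ satisfies $\varphi(x,y)$. Then $w_x$ is the only member of $X$ with rows $e_x$, so $X\subseteq(T_x)^{|J|}$. By Lemma 3, (F5), and (F2), $w_x\in f(X)$.

Suppose instead that $\varphi(x,y)$ holds. Let $H$ be obtained from $w_x$ by letting the registers active for $y$ range over $Y$. By (F5), $f(H)=G_{x,y}$. By (F3), $G_{x,y}$ defeats $w_x$. So $w_x\notin f(X)$ by (F2). This proves Item 1.

The valuations $w_x$ are exactly the members of $X$ with $R_0=v$. Item 2 follows by taking $\beta$ to be "$R_0\ne v$". ∎

### 4.3 Ordinary Premises

Theorem 5 uses arbitrary signed formulas, whereas the input of a signed system has the special form $W^\pm$. For restoring relations, this restriction does not remove the hardness.

**Theorem 6.** *For every restoring relation other than $\Vdash_\#$, deciding $W^\pm\Vdash\psi^\pm$ for ordinary $W$ and $\psi$ is $\Pi_2^P$-hard.*

*Proof.* By Theorem 2 and (F2), there are $u,v$ with $v\trianglelefteq u$ and $|\mathit{Ab}(u)|<|\mathit{Ab}(v)|$. Then $u\notin{\uparrow}v$ by cardinality, and $v\notin{\uparrow}u$ by Theorem 2. Put $U={\uparrow}u\cup{\uparrow}v$. By equation (2), $v\in f(U)$.

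Let $\forall x\exists y\,\varphi$ be given, with $\varphi$ in CNF. For each $x_i$, take two copies $P_i,Q_i$ of the atoms of $u$, and put

$$S_i^0=\chi_v(P_i)\wedge\chi_u(Q_i),\qquad S_i^1=\chi_u(P_i)\wedge\chi_v(Q_i).$$

Obtain $\psi$ from $\varphi$ by replacing the literals $x_i$ and $\neg x_i$ by $S_i^1$ and $S_i^0$. With a new atom $z$, let

$$W=\{S_i^0\vee S_i^1\mid1\le i\le n\}\cup\{z,\ \neg z\vee\psi\}.$$

Let $e_x$ assign $(v,u)$ to $(P_i,Q_i)$ if $x_i=0$, and $(u,v)$ otherwise. It satisfies $S_i^{x_i}$ but not $S_i^{1-x_i}$.

Suppose the QBF is true, and let $w$ be a selected model of $W$. Choose $x$ such that $w$ satisfies all $S_i^{x_i}$, and then $y$ with $\varphi(x,y)$. The valuation given by $e_x$, $y$, and $z=1$ is a model of $W$ whose abnormal set is contained in $\mathit{Ab}(w)\setminus\{z\}$. By Theorem 2, $w(z)\ne\mathsf b$. So $w(z)=1$, and $w$ satisfies $\psi$.

Suppose instead that some $x$ has no witness $y$. Let $w$ extend $e_x$ by $y=(0,\dots,0)$ and $z=\mathsf b$. It satisfies $W$ but not $\psi$. We show that it is selected.

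Of the two copies $P_i,Q_i$, call *first* the one to which $e_x$ assigns $v$. Every model of $W$ has all copies in $U$. Outside the first copies, it has at least $n|\mathit{Ab}(u)|+1$ abnormal atoms. Indeed, each second copy contributes at least $|\mathit{Ab}(u)|$. If the model satisfies some $S_i^{1-x_i}$, that second copy lies in ${\uparrow}v$ and contributes more. Otherwise $z$ or some $y_j$ is abnormal, since $x$ has no witness.

Hence $[W^\pm]\subseteq U^n\times K$, where $K$ consists of the valuations of the remaining atoms meeting this bound. The valuation $w$ has $v$ in each factor $U$ and attains the bound in $K$. By Theorem 2, (F5), and (F2), it is selected. ∎

## 5 Complexity Issues

The following theorem collects the results, which are displayed in Table 1. Advice is unavoidable in the general upper bounds, since there are uncountably many counting relations and uncountably many other pairwise ones.

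**Table 1.** Inference for regular relations.

| Relation | Hard for | Contained in |
|---|---|---|
| $\models$ | co-NP | co-NP |
| (RM) holds, different from $\models$ | $\Theta_2^P$ | $\Theta_2^P/\mathrm{poly}$ |
| (RM) fails, pairwise | $\Pi_2^P$ | $\Pi_2^P/\mathrm{poly}$ |
| (RM) fails, not pairwise | $\Pi_2^P$ | no bound claimed |

**Theorem 7.** *For every regular relation $\Vdash$, exactly one of the following holds.*

1. *It equals $\models$, and inference is co-NP-complete.*
2. *It is a counting relation different from $\models$. Inference is $\Theta_2^P$-hard and in $\Theta_2^P/\mathrm{poly}$. It is $\Theta_2^P$-complete if the weights are lexicographically ordered integer vectors.*
3. *It violates (RM). Inference is $\Pi_2^P$-hard, even for a fixed conclusion and CNF premises of bounded clause length. If the relation is pairwise, inference is in $\Pi_2^P/\mathrm{poly}$.*

*Proof.* The cases are exhaustive and exclusive by Theorem 1. Case 1 is standard.

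In Case 2, $c(i,a)<c(i,a')$ for some rank $i$ and values $a,a'$. Using only atoms of rank $i$, constrained to these two values, gives cardinality minimisation. Deciding whether a given atom is true in some cardinality-minimal model of a propositional formula is $\Theta_2^P$-complete [6]. Since $\Theta_2^P$ is closed under complement, hardness follows.

For membership, note that there are polynomially many count vectors. Ask in parallel, for each of them, whether $\alpha$ has a model with that vector, and whether $\alpha\wedge\neg\beta$ has one. The answers and the order of the weights of these vectors decide $\alpha\Vdash\beta$. This order is polynomial advice, and it is computable in polynomial time for integer vectors.

In Case 3, hardness follows from Theorem 5, because truth of $\forall x\exists y\,\varphi$ is $\Pi_2^P$-complete for $\varphi$ in 3-CNF. For the upper bound, (F4) shows that whether $u\prec v$ depends only on how many atoms of each rank carry each pair of values. So $\prec$ is described by a table of polynomial size. For a pairwise relation, $\alpha\Vdash\beta$ is equivalent to

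$$\forall v\,\exists u\,\big(\alpha(v)\wedge\neg\beta(v)\to\alpha(u)\wedge u\prec v\big). \tag{5}$$

This gives the bound. ∎

Schema (5) provides a polynomial-size QBF axiomatisation of every pairwise regular relation. With Theorem 6, it shows that $\Vdash_{>\lambda}$ is $\Pi_2^P$-complete on ordinary formulas for every rational $\lambda>1$, however close to $1$. At $\lambda=1$, the problem is in $\Theta_2^P$.

We can also tell when the quantifiers are dispensable. Call $\Vdash$ *compilable* iff each $\alpha$ has a formula $\alpha^*$ of polynomially bounded size, possibly with new atoms, such that $\alpha\Vdash\beta$ iff $\alpha^*\models\beta$ for all $\beta$ over the atoms of $\alpha$. No algorithm for finding $\alpha^*$ is required. This notion, and the use of a universal formula below, follow Cadoli et al. [3].

**Corollary 1.** *Unless the polynomial hierarchy collapses, the following are equivalent for a regular relation: (a) it satisfies (RM); (b) it is a counting relation; (c) its inference problem is in $\Delta_2^P/\mathrm{poly}$; (d) it is compilable.*

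*Proof.* Conditions (a) and (b) are equivalent by Theorem 1, and they imply (c) by Theorem 7. For (d), conjoin $\alpha$ with the definitional encoding of a polynomial-size circuit accepting the count vectors of the selected models.

Suppose (RM) fails. By Yap's theorem [17], the hierarchy collapses if $\Pi_i^P\subseteq\Sigma_i^P/\mathrm{poly}$ for some $i\ge1$. By Theorem 7, (c) gives this inclusion for $i=2$.

For (d), apply Theorem 5 to $\bigwedge_C(\neg x_C\vee C)$, where $C$ ranges over all three-literal clauses on $y_1,\dots,y_m$. A vector $x$ describes a 3-CNF, which is unsatisfiable iff $w_x\in f([\alpha])$. This holds iff $w_x$ extends to a model of $\alpha^*$. With $\alpha^*$ as advice, we obtain the inclusion for $i=1$. ∎

Individual cases of these results are known. Circumscription is $\Pi_2^P$-complete [7], as is skeptical signed consequence [2,5]. Inclusion-based and cardinality-based formalisms are compared with respect to complexity in [4,6], and with respect to size in [3]. Each of these results concerns a specified preference. Sauerwald, Meier, and Kontinen [16] study the different problem in which the preferential model is part of the input.

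On the axiomatic side, Nebel [13] derives NP- and co-NP-hardness from revision postulates, and Gabbay and Schlechta [8] discuss both inclusion and counting as instances of the product law. To our knowledge, neither a second-level lower bound from these postulates alone nor the classification in Theorems 3 and 4 has appeared before.

## 6 Discussion

For regular relations, the second level cannot be avoided by a clever choice of preference. Unless the hierarchy collapses, the only way around it is to count. For restoring relations, the disagreement about what follows from a contradiction comes down to one number and the treatment of ties. The number says how many contradictions must be removed to justify a new one. Skeptical signed consequence is the unique restoring relation for which no number suffices.

None of (Or), (CM), (Ren), and (Sep) can be omitted from the hardness result, again unless the hierarchy collapses. Each of the following two-valued examples satisfies the other postulates, violates (RM), and has its inference problem in $\Delta_2^P$.

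- Without (Or): select the models in which every true atom is true in some cardinality-minimal model.
- Without (CM): select the models that cease to be models when any single true atom is made false.
- Without (Ren): circumscribe three particular atoms and let all others vary.
- Without (Sep): select the models with at most one more true atom than the minimum.

The results have limits. The postulates are imposed on all signed formulas, although Theorem 6 needs only ordinary inputs. Credulous and prudent signed consequence fail (And) and (Or), respectively, and so lie outside the classification. Finally, we have not described the non-pairwise ways of breaking ties at rational rates, nor determined how hard a non-pairwise regular relation can be.
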